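# The Learning Curve and Complexity of Bayesian Fusion for Data Packets with Disrupted Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a fusion center that receives the steady-state Kalman estimates of $N$ sensors in a random order. The Bayesian approach of Xu and Li sums over $N!$ arrangements and learns their probabilities by expectation-maximization (EM). We determine how much data this task requires. For an invertible system matrix, nondegenerate packet differences, and rules that fuse one frame at a time, the minimax excess error after $L$ training frames is an explicit function of $\log L$. The formula holds up to an arbitrarily small additive error and a shift of $\log L$ of order $\sqrt N$, apart from logarithmic factors. A clipped EM algorithm attains it even when the prior is not identifiable. For a fixed plant with uniformly stable and nondegenerate local filters, $e^{O(N)}$ frames suffice at any fixed accuracy, the same function determines the memory needed to store a known prior, and product-form priors can be fused in $N^{O(\log N)}$ operations. Finally, we evaluate the curve for a class of large networks, and give a scalar network in which even estimators with unlimited memory need exponentially many frames.

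## 1 Introduction

Optimal fusion weights each local estimate according to the accuracy of its sensor and its correlation with the other sensors [2]. The fusion center must therefore know where each packet came from. This information disappears when headers are damaged, omitted, or anonymized.

Xu and Li [1] recently modeled this situation by applying a random permutation to each frame of $N$ packets. They proposed a Bayesian fusion rule based on the prior distribution of the permutation. For an unknown prior, they gave an EM algorithm and a convergence result that assumes linear independence of $N!$ Gaussian densities. No finite-sample guarantee is given, and the factorial is a serious obstacle. Estimating an arbitrary distribution on $N!$ points in total variation takes on the order of $N!$ samples, even when the points are observed directly.

Several lines of work are related. Probabilistic data association [3] averages over assignments. When measurements are independent given the assignment, such averages can be approximated in polynomial time [4], [5]. Local Kalman estimates, however, share the process noise. Unlabeled sensing [6] and anonymous detection [7] treat the permutation as arbitrary, so no prior is learned. Competing with a rule that knows the prior is the empirical Bayes problem [8]. Its sharp rates concern a fixed dimension and a growing sample [9], [10], whereas the difficulty here is the dependence on $N$. Closest to our lower bound, Goldfeld et al. [11] used channel codes to prove an exponential sample requirement for estimating the entropy of Gaussian mixtures.

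We show that the cost is governed by the information that a frame carries about its own arrangement. Throughout, the system matrix is invertible and the packet differences have a nonsingular covariance. Our contributions are the following.

1. For single-frame rules, the class used in [1], we determine the minimax learning curve within an explicit window, for every $N$ and without an identifiability assumption (Theorem 4.2). A modified EM algorithm attains it.

2. The same curve bounds from below the information about the prior that any implementation must store (Theorem 3.1). For regular networks, defined in Section 2.1, a sampling rule matches this bound. In such networks, product-form priors need only quasi-polynomial computation, and polynomial computation if the number of sensor models is bounded (Theorem 3.3).

3. Regular networks need at most $e^{O(N)}$ frames at fixed accuracy (Corollary 5.1). We compute the limiting curve for finitely many sensor types and one additional sensor (Theorem 5.2). An example shows that exponential growth can persist for arbitrary causal estimators (Proposition 5.3).

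The proofs borrow random coding and channel resolvability [12], the truncation analysis of importance sampling [13], and the approximation of mixtures by random finite lists [14]. Training against a noisy but unbiased target is the idea of [15]. Integrating out a low-dimensional common factor is familiar from low-rank spin systems [16].

Section 2 formulates the problem. Section 3 treats a known prior, and Section 4 an unknown one. Section 5 contains analytical examples, and Section 6 concludes.

*Notations:* Logarithms are natural. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$, and $\mathbf 1$ denotes an indicator. The set $\mathcal S_N$ consists of the $N!$ matrices that permute $N\ge2$ blocks of length $n$, and $d=nN$. The constant $c$ may change from line to line. It depends only on $(A,Q,C_0,R_0)$ and, for regular networks, on the regularity constants. Operations are counted on real numbers.

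## 2 Problem Formulation

### 2.1 System Model

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i},\qquad i=0,\dots,N,$$
where $x_k\in\mathbb R^n$ and sensor $0$ belongs to the fusion center. The noises are independent, white and Gaussian, with covariances $Q\ge0$ and $R_i>0$. As in [1], $(A,Q^{1/2})$ is controllable and each $(A,C_i)$ is observable. We also assume that $A$ is invertible, as it is for every sampled continuous-time plant.

Each sensor runs its steady-state Kalman filter with gain $K_i$. The errors $e_{k,i}=x_k-\hat x_{k,i}$ are jointly stationary and satisfy
$$e_{k,i}=F_ie_{k-1,i}+F_iA^{-1}w_{k-1}-K_iv_{k,i},\qquad F_i=(I-K_iC_i)A .$$
Following [1], let $\theta_k\in\mathbb R^d$ stack the differences $\theta_{k,i}=\hat x_{k,0}-\hat x_{k,i}$, $1\le i\le N$, and assume that its covariance $\Psi$ is positive definite. We omit $k$ when only one frame is involved, and write $e=e_{k,0}$. Then
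$$\theta_i=m_i+\eta_i,\qquad m_i=\sum_{j\ge0}F_i^{j+1}A^{-1}w_{k-1-j}-e,\qquad \eta_i=-\sum_{j\ge0}F_i^jK_iv_{k-j,i}.\tag{1}$$
The vectors $\eta_i\sim\mathcal N(0,D_i)$ are independent of each other and of $(m_1,\dots,m_N,e)$.

A family of networks with fixed $(A,Q,C_0,R_0)$ is called *regular* if there are $c_0$ and $\kappa<1$, independent of $N$, such that
$$c_0^{-1}I\le D_i\le c_0I\quad(i\ge1),\qquad \|F_i^j\|\le c_0\kappa^j\quad(i,j\ge0).$$
Regularity is assumed only where stated.

The center can check its estimate after a short delay. Let $\mathcal O$ stack $C_0A,\dots,C_0A^n$. It has full column rank, so we may define
$$z_k=(\mathcal O^{\mathrm T}\mathcal O)^{-1}\mathcal O^{\mathrm T}[y_{k+1,0}^{\mathrm T},\dots,y_{k+n,0}^{\mathrm T}]^{\mathrm T}-\hat x_{k,0}=e_{k,0}+\xi_k.\tag{2}$$
Here $\xi_k$ is a centered nondegenerate Gaussian vector, independent of all errors at time $k$.

The process $Z_k=(\theta_k,z_k)$ is stationary with covariance $\Sigma>0$. Its correlation time is
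$$\nu=\sum_{j\in\mathbb Z}\big\|\Sigma^{-1/2}\,\mathrm{Cov}(Z_0,Z_j)\,\Sigma^{-1/2}\big\|\in[1,\infty).$$
In regular networks, $\Sigma\ge c^{-1}I$ and $\|\mathrm{Cov}(Z_0,Z_j)\|\le cN\kappa^{|j|}$, so $\nu\le cN$.

### 2.2 Data Packets with Disrupted Identities

The center obtains the *frame* $\theta_k^*=\Gamma_k\theta_k$. The arrangements $\Gamma_k\in\mathcal S_N$ are i.i.d. with prior $\alpha$ and independent of the physical system. Define
$$p_\Gamma(\theta)=\varphi_\Psi(\Gamma^{\mathrm T}\theta),\qquad \chi_\Gamma(\theta)=\theta^{\mathrm T}\Gamma\Psi^{-1}\Gamma^{\mathrm T}\theta,\qquad p_\alpha=\sum_\Gamma\alpha_\Gamma p_\Gamma .$$

A *fusion rule* is an estimate $\hat x_{k,0}+f(\theta_k^*)$. Write $\mathbb E[e\mid\theta]=G\theta$, so that $-G$ is the matrix of optimal weights for correctly labeled packets. The best rule for the prior $\alpha$ is
$$f_\alpha(\theta^*)=\mathbb E_\alpha[e\mid\theta^*]=\sum_\Gamma\frac{\alpha_\Gamma p_\Gamma(\theta^*)}{p_\alpha(\theta^*)}\,G\Gamma^{\mathrm T}\theta^*.$$
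This is the Bayesian approach of [1]. The *regret* of $f$ is its excess mean-square error,
$$\mathrm{Reg}_\alpha(f)=\mathbb E_\alpha\|f-f_\alpha\|^2=\mathbb E_\alpha\|G\theta-f\|^2-\mathbb E_\alpha\|G\theta-f_\alpha\|^2.\tag{3}$$

Let $\bar p$ and $\bar f$ correspond to the uniform prior. Both are invariant under permutations. We call
$$J(\theta)=-\log\Big(\frac1{N!}\sum_\Gamma \exp\big\{\tfrac12(d-\chi_\Gamma(\theta))\big\}\Big)$$
the *identity information* of a frame. It is also invariant, so the center can evaluate it. Moreover,
$$p_\Gamma/\bar p=\exp\{J+(d-\chi_\Gamma)/2\}.\tag{4}$$
Our results are expressed through the nonincreasing function
$$\Delta(r)=\mathbb E\big[\|G\theta-\bar f(\theta)\|^2\,\mathbf 1\{J(\theta)>r\}\big].\tag{5}$$
It depends on the system but not on $\alpha$. The value $\Delta_{\rm tot}=\Delta(-\infty)$ is the increase in error caused by uniform shuffling. The value $\Delta(r)$ is the part of this increase incurred on frames with more than $r$ nats of identity information.

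### 2.3 Problems of Interest

A *learner* observes $L$ consecutive frames and the center's own measurements, including the next $n$. It returns a rule $\hat f$, which is evaluated on an independent frame. Put
$$\mathrm{Reg}^*(L)=\inf_{\text{learners}}\ \sup_\alpha\ \mathbb E\,\mathrm{Reg}_\alpha(\hat f).$$
We ask three questions.

1. How much must the center store and compute to approach $f_\alpha$ when $\alpha$ is known?
2. What is $\mathrm{Reg}^*(L)$, and which algorithm attains it?
3. How do these costs grow with $N$?

For $r\ge0$ and $0<\epsilon<1/2$, we use the parameters
$$u=\log\frac{\nu(d+r)}{\epsilon},\qquad \omega=c_2(\sqrt{du}+u),\qquad \mathcal D=\{J\le r\},\tag{6}$$
$$\delta=\exp(-c_1u),\qquad s=2\sqrt{d\log(1/\delta)}+2\log(1/\delta),\qquad\tau=\delta^{-1/8}.$$
The constant $c_1$ is chosen so that $\delta^{-1}\ge20\nu d^2$ and every error term $c\,\delta^{1/8}(d+r)$ below is at most $\epsilon$. Then $c_2$ is chosen so that $\omega\ge s/2+10\log(1/\delta)$. Neither constant depends on $N$, $r$ or $\epsilon$.

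For the true arrangement, $\chi_\Gamma(\theta^*)$ is chi-square with $d$ degrees of freedom. By [17, Lemma 1],
$$\Pr(\chi_\Gamma>d+s)\le\delta,\qquad\Pr(\chi_\Gamma<d-s)\le\delta.\tag{7}$$

Let $[\,\cdot\,]$ denote projection onto the ball of radius $\tau$. If $X$ is any conditional expectation of $e$, Jensen's inequality gives
$$\mathbb E\|X\|^4\le c,\qquad \mathbb E\|X-[X]\|^2\le c\tau^{-2}.\tag{8}$$
By the Cauchy–Schwarz inequality, an event of probability at most $c\sqrt\delta$ therefore contributes at most $c\delta^{1/4}$ to the regret of a rule bounded by $\tau$.

## 3 Fusion Estimation with Prior Information

In this section, we first bound what the center must know about $\alpha$. We then construct a rule that meets the bound.

### 3.1 A Lower Bound

**Theorem 3.1.** *Let $1\le L\le e^{r-\omega}$. Suppose a fusion rule is selected using the system model, independent randomness, and a message with at most $(N!)^L$ possible values. The distribution of the message may depend arbitrarily on $\alpha$. Then the expected regret is at least $\Delta(r)-\epsilon$ for some prior $\alpha$.*

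**Proof.** Let $M=\lceil L\delta^{-2}\log N!\rceil$. Draw a list $\Gamma^1,\dots,\Gamma^M$ of independent uniform arrangements, and let $\alpha$ be its empirical distribution. The test frame is $\theta^*=\Gamma^\iota\theta$, where $\iota$ is an independent uniform index. Expectations below include the list. We bound the two terms in (3).

Call an index $j$ *acceptable* if $\chi_{\Gamma^j}(\theta^*)\le d+s$. By (7), $\iota$ is acceptable with probability at least $1-\delta$. Every other entry is uniform and independent of $\theta^*$. By Markov's inequality and the definition of $J$, it is acceptable with conditional probability at most $e^{s/2-J}$. Hence
$$\Pr(J>r,\ \text{the acceptable set is not }\{\iota\})\le\delta+(M-1)e^{s/2-r}\le2\delta .$$

Given the list and $\theta^*$, draw $\iota'$ independently from the posterior of $\iota$, and put $\theta'=(\Gamma^{\iota'})^{\mathrm T}\theta^*$. The last bound also holds for $\iota'$, so $\Pr(J>r,\iota\ne\iota')\le4\delta$. Since $\theta'$ has the same law as $\theta$, (8) gives
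$$\mathbb E\big[\|G\theta-f_\alpha\|^2\mathbf 1_{\mathcal D^c}\big]=\tfrac12\mathbb E\big[\|G\theta-G\theta'\|^2\mathbf 1_{\mathcal D^c}\big]\le c\sqrt\delta.\tag{9}$$
On the observable event $\mathcal D$, the conditional mean $f_\alpha$ is at least as accurate as $\bar f$. Thus
$$\mathbb E\|G\theta-f_\alpha\|^2\le\Delta_{\rm tot}-\Delta(r)+c\sqrt\delta.\tag{10}$$

Now let $\mathcal M$ be the message and $f$ the selected rule. The entries of the list are independent, and $\iota$ is independent of the list and the message. Therefore the mutual information satisfies
$$I(\Gamma^\iota;\mathcal M)\le\frac1M\sum_jI(\Gamma^j;\mathcal M)\le\frac{L\log N!}{M}\le\delta^2.$$
By Pinsker's inequality, the law of $(\Gamma^\iota,\mathcal M)$ is within total variation $\delta$ of the product of its marginals.

Under that product law, the arrangement is uniform given the message, so $\mathbb E\|G\theta-[f]\|^2\ge\Delta_{\rm tot}$. By (8), it follows that $\mathbb E\|[G\theta]-[f]\|^2\ge\Delta_{\rm tot}-c/\tau$. This last integrand is at most $4\tau^2$, and projection is nonexpansive. Under the actual law we obtain
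$$\mathbb E\|G\theta-f\|^2\ge\Delta_{\rm tot}-c/\tau-4\tau^2\delta.$$
Subtracting (10) shows that the regret, averaged over lists, is at least $\Delta(r)-c\delta^{1/8}$. Some list attains at least this average. ∎

### 3.2 A Sampling Approach

We use the following form of the importance sampling argument of [13]. It holds for any $0<\delta<1/2$, with $\tau=\delta^{-1/8}$.

**Lemma 3.2.** *Let $Y$ have a positive conditional density $p_U$ given $U$, and marginal density $p$. Let $\mathbb E\|t(U,Y)\|^4\le c$, and suppose that a set $\mathcal E$ satisfies*
$$\Pr\big(Y\in\mathcal E,\ p_U(Y)>Bp(Y)\big)\le2\delta.$$
*Draw $M\ge B/\delta$ independent copies $U_j$ of $U$, independently of $(U,Y)$, and put*
$$\hat t=\frac{\sum_jt(U_j,Y)\,p_{U_j}(Y)}{\sum_jp_{U_j}(Y)}.$$
*Then $\mathbb E\big[\|[\hat t\,]-\mathbb E(t\mid Y)\|^2\mathbf 1_{\mathcal E}\big]\le c\delta^{1/4}$. Also, $\hat b=M^{-1}\sum_jp_{U_j}(Y)/p(Y)$ satisfies $\mathbb E[|\hat b-1|\mathbf 1_{\mathcal E}]\le c\sqrt\delta$. Both bounds remain valid if the weights have relative error at most $\delta$.*

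**Proof.** Put $\Lambda_j=p_{U_j}(Y)/p(Y)$, $f=\mathbb E(t\mid Y)$ and $\hat a=M^{-1}\sum_jt(U_j,Y)\Lambda_j$. Given $Y$, the summands are i.i.d. with mean $f$.

Split each summand according to whether $\Lambda_j\le B$. The average of the first parts has total conditional variance at most $(B/M)\mathbb E(\|t\|^2\mid Y)$. On $\mathcal E$, the centered average of the remaining parts has mean norm at most
$$2\,\mathbb E\big[\|t\|\,\mathbf 1\{Y\in\mathcal E,\ p_U>Bp\}\big]\le c\sqrt\delta.$$
Errors in the weights add at most $\delta\,\mathbb E\|t\|$. Hence $\mathbb E[\|\hat a-f\|\mathbf 1_{\mathcal E}]\le c\sqrt\delta$. Taking $t=1$ gives the bound for $\hat b$.

If $\|f\|\le\tau$, considering $\hat b\ge1/2$ and $\hat b<1/2$ separately yields
$$\|[\hat a/\hat b]-f\|^2\le4\tau\|\hat a-f\|+8\tau^2|\hat b-1|.$$
If $\|f\|>\tau$, the left side is at most $4\|f\|^4/\tau^2$. Taking expectations completes the proof. ∎

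Let $g(j)$ be the sensor that $\Gamma$ places in position $j$. A prior has *product form* if $\alpha_\Gamma\propto\prod_ja_{j,g(j)}$ for a given nonnegative matrix $(a_{ji})$. Examples are the uniform prior and priors that penalize the displacement of each packet.

The permanent of a nonnegative matrix can be approximated within relative error $\delta$, with failure probability $\delta'$, in time polynomial in the input size, $1/\delta$ and $\log(1/\delta')$ [5].

**Theorem 3.3.**

1. *Suppose all $D_i>0$, and put $\mathcal V=\det\Psi/\prod_i\det D_i$. For every product-form prior, a randomized rule attains regret at most $\epsilon$ using $O(\mathcal V\epsilon^{-8})$ approximations of $N\times N$ permanents per frame. In regular networks $\mathcal V\le N^{c\log N}$. If such a network has only $T$ distinct pairs $(C_i,R_i)$, then $\mathcal V\le(cN)^{nT}$.*

2. *In a regular network, every prior admits a randomized rule with regret at most $\Delta(r)+\epsilon$ that depends on the prior only through a list of $\lceil e^{r+\omega}\rceil$ arrangements. It uses $(e^{r+\omega}+N^{c\log N})\,\mathrm{poly}(N,r,1/\epsilon)$ operations per frame.*

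**Proof.** *Part 1.* Take $U=(m_1,\dots,m_N,e)$, $Y=\theta^*$ and $t=e$. By (1),
$$p_U(\theta^*)=\frac{\operatorname{perm}\big(a_{ji}\,\varphi_{D_i}(\theta_j^*-m_i)\big)}{\operatorname{perm}(a_{ji})}.$$
Let $D=\operatorname{diag}(D_i)$, and let $m$ stack the $m_i$. Shuffling cannot increase chi-square divergence, so
$$\mathbb E\,\frac{p_U(\theta^*)}{p_\alpha(\theta^*)}\le\int\frac{\mathbb E_m\,\varphi_D(\theta-m)^2}{\varphi_\Psi(\theta)}\,d\theta=\mathcal V.\tag{11}$$
For the equality, diagonalize $D$ and $\Psi$ simultaneously. The scalar integral with $D=1$ and $\Psi=\psi$ equals $\psi$.

By Markov's inequality, Lemma 3.2 applies on the whole space with $B=\mathcal V/\delta$. For this part, use $\delta=(\epsilon/c)^4$ in place of (6), take $M=\lceil\mathcal V/\delta^2\rceil$, and give each permanent failure probability $\delta/M$. The common factor $\operatorname{perm}(a_{ji})$ cancels from $\hat t$. The regret is at most $\epsilon$.

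To bound $\mathcal V$, write $m=m'+m''$, where $m''$ collects the terms with $j\ge h$ in (1). Then $\mathrm{Cov}(m')$ has rank at most $n(h+1)$ and trace at most $cN$. The trace of $\mathrm{Cov}(m'')$ is at most $cN\kappa^{2h}$. Now use $\mathrm{Cov}(m)\le2\mathrm{Cov}(m')+2\mathrm{Cov}(m'')$ and
$$\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{Tr}Y\qquad(X,Y\ge0).$$
This gives $\log\mathcal V\le n(h+1)\log(cN)+cN\kappa^{2h}$. Choosing $h$ of order $\log N$ proves the first bound. With $T$ sensor models, $\mathrm{Cov}(m)$ itself has rank at most $nT$, which proves the second.

*Part 2.* Return to the parameters (6), and draw the list independently from $\alpha$. We have $\Pr_\alpha(\bar p>p_\alpha/\delta)\le\delta$. Together with (4) and (7), this verifies the hypothesis of Lemma 3.2 for
$$U=\Gamma,\qquad t=G\Gamma^{\mathrm T}\theta^*,\qquad\mathcal E=\{J\le r+2\},\qquad B=e^{r+2+s/2}/\delta.$$
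The resulting list rule approximates $f_\alpha$ on $\mathcal E$ with squared error at most $c\delta^{1/4}$.

Apply the construction of Part 1 to the uniform prior, with the present $\delta$. It approximates $\bar f$ with the same error. Outside an event of probability $c\sqrt\delta$, it also estimates $\bar p$ within a factor of two, and hence gives $\hat J$ with $|\hat J-J|\le1$.

Use the list rule when $\hat J\le r+1$, and the approximation of $\bar f$ otherwise. Outside the exceptional event, the first case implies $J\le r+2$ and the second implies $J>r$. By conditional Jensen's inequality,
$$\mathbb E_\alpha\big[\|f_\alpha-\bar f\|^2\mathbf 1_{\mathcal D^c}\big]\le\Delta(r).\tag{12}$$
The regret, averaged over lists, is therefore at most $\Delta(r)+c\delta^{1/8}$. Fix a list that does no worse than the average. ∎

Thus, in regular networks, a worst-case regret of $\Delta(r)$ corresponds to storing $e^{r\pm\omega}$ arrangements. Theorem 3.1 shows that no other encoding of the prior does better.

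## 4 Learning Prior Information with a Clipped EM Algorithm

We now show that the same number of *unlabeled* frames suffices when $\alpha$ is unknown.

### 4.1 The Algorithm

We modify the EM algorithm of [1] in three ways. Each frame is paired with the delayed check $z_k$ from (2). Frames with $J>r$ are left out. Finally, likelihood ratios are clipped, which limits the influence of an arrangement that fits one frame unusually well.

By (2), $z-G\theta$ is independent of $\theta$ and has covariance $S\ge\mathrm{Cov}(\xi)>0$. Given $\Gamma$, the pair $(\theta^*,z)$ has density
$$g_\Gamma(\theta^*,z)=p_\Gamma(\theta^*)\,\varphi_S(z-G\Gamma^{\mathrm T}\theta^*).$$
With $\Sigma_z=\mathrm{Cov}(z)$, define
$$\bar g=\bar p(\theta^*)\varphi_{\Sigma_z}(z),\qquad B=e^{r+s/2}\delta^{-3},\qquad q_\Gamma=\delta+\min\{g_\Gamma/\bar g,\ B\}.$$
For a prior $\beta$, write $g_\beta=\sum_\Gamma\beta_\Gamma g_\Gamma$ and $q_\beta=\sum_\Gamma\beta_\Gamma q_\Gamma$.

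**Algorithm 1 (fusion estimation with clipped EM).**

1. Form $\mathcal K=\{k\le L:J(\theta_k^*)\le r\}$, and initialize $\hat\alpha$ to the uniform prior.
2. If $\mathcal K\ne\emptyset$, repeat $\lceil\delta^{-1}\log N!\rceil$ times:
$$\hat\alpha_\Gamma\leftarrow\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{\hat\alpha_\Gamma\,q_\Gamma(\theta_k^*,z_k)}{q_{\hat\alpha}(\theta_k^*,z_k)}\qquad(\Gamma\in\mathcal S_N).$$
3. Return $\hat f=[f_{\hat\alpha}]\,\mathbf 1_{\mathcal D}+\bar f\,\mathbf 1_{\mathcal D^c}$.

The delay in $z_k$ affects only training. The returned rule uses the current frame alone.

### 4.2 Finite-Sample Analysis

Consecutive frames are dependent. We handle this with the following Gaussian Hölder inequality.

**Lemma 4.1** ([18, Theorem 1]). *Let $Z_1,\dots,Z_L$ be centered and jointly Gaussian. If their joint covariance is at most $\nu\operatorname{diag}(\mathrm{Cov}\,Z_1,\dots,\mathrm{Cov}\,Z_L)$, then*
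$$\mathbb E\prod_kh_k(Z_k)\le\prod_k\big(\mathbb E\,h_k(Z_k)^\nu\big)^{1/\nu}$$
*for all nonnegative measurable functions $h_k$.*

The correlation time of Section 2.1 satisfies this hypothesis. We can now state the main result.

**Theorem 4.2.** *Consider the system of Section 2, with $A$ invertible and $\Psi>0$. Let $r\ge0$ and $0<\epsilon<1/2$, and let $\omega$ be given by (6), with constants depending only on $(A,Q,C_0,R_0)$.*

1. *If $1\le L\le e^{r-\omega}$, then $\mathrm{Reg}^*(L)\ge\Delta(r)-\epsilon$. This holds even if the true arrangements of the training frames are revealed.*
2. *If $L\ge e^{r+\omega}$, then Algorithm 1 has expected regret at most $\Delta(r)+\epsilon$ for every prior.*

**Proof.** The training data are a function of $(\Gamma_1,\dots,\Gamma_L)$ and of independent noise whose law does not involve $\alpha$. Part 1 follows from Theorem 3.1, with these $L$ arrangements as the message.

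For Part 2, define
$$\hat\ell(\beta)=\frac1L\sum_{k\in\mathcal K}\log q_\beta(\theta_k^*,z_k),\qquad\ell(\beta)=\int_{\mathcal D}g_\alpha\log q_\beta,$$
where integrals over $\mathcal D$ include all values of $z$. The function $\mathbf 1_{\mathcal D}\log q_\beta$ takes values in an interval of length
$$\lambda=\log(1+B/\delta),\qquad1\le\lambda\le c(d+r)\log(1/\delta).$$

*Step 1: clipping changes little mass.* We have
$$\varphi_S(z-G\theta)/\varphi_{\Sigma_z}(z)\le c\exp(z^{\mathrm T}\Sigma_z^{-1}z/2).$$
Since $\mathbb E\exp(z^{\mathrm T}\Sigma_z^{-1}z/4)=2^{n/2}$, this ratio exceeds $\delta^{-3}$ with probability at most $c\delta^{3/2}\le\delta$. By (4) and (7), the set $\mathcal D\cap\{g_\Gamma>B\bar g\}$ then has $g_\Gamma$-probability at most $2\delta$. Consequently,
$$\int_{\mathcal D}|\bar gq_\beta-g_\beta|\le3\delta\qquad\text{for every prior }\beta.\tag{13}$$

*Step 2: uniform convergence.* Put $M=\lceil B/\delta^2\rceil$. Let $\tilde\beta$ be the empirical distribution of $M$ independent draws from $\beta$. At each fixed point, $q_{\tilde\beta}\ge\delta$ has mean $q_\beta$ and variance at most $Bq_\beta/M$. Hence
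$$0\le\log q_\beta-\mathbb E\log q_{\tilde\beta}\le\mathbb E\Big[\frac{q_\beta}{q_{\tilde\beta}}-1\Big]=\mathbb E\,\frac{(q_{\tilde\beta}-q_\beta)^2}{q_\beta\,q_{\tilde\beta}}\le\frac B{M\delta}\le\delta.$$
It follows that $\sup_\beta|\hat\ell(\beta)-\ell(\beta)|$ exceeds its maximum over such empirical distributions by at most $\delta$. There are at most $(N!)^M$ of them.

Fix one, and consider the moment generating function of $\hat\ell-\ell$. Integrate out the independent arrangements and apply Lemma 4.1. Jensen's inequality and Hoeffding's lemma then give
$$\mathbb E\exp\{tL(\hat\ell-\ell)\}\le\exp(L\nu t^2\lambda^2/8)\qquad(t\in\mathbb R).$$
By the maximal inequality for sub-Gaussian variables and $L\ge e^{r+\omega}$,
$$\mathbb E\sup_\beta|\hat\ell(\beta)-\ell(\beta)|\le\delta+\lambda\sqrt{\frac{\nu M\log(2N!)}{2L}}\le2\delta\lambda.\tag{14}$$

*Step 3: the EM iterations.* We recall the argument of [19]. Suppose $\mathcal K\neq\emptyset$, write $\langle\cdot\rangle$ for the average over $\mathcal K$, and let $\beta^*$ maximize $\hat\ell$. Optimality gives $\langle q_\Gamma/q_{\beta^*}\rangle=1$ whenever $\beta_\Gamma^*>0$. For consecutive iterates $\beta$ and $\beta^+$, Jensen's inequality yields
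$$\sum_\Gamma\beta_\Gamma^*\log\frac{\beta_\Gamma^+}{\beta_\Gamma}=\sum_\Gamma\beta_\Gamma^*\log\Big\langle\frac{q_\Gamma}{q_{\beta^*}}\frac{q_{\beta^*}}{q_\beta}\Big\rangle\ge\Big\langle\log\frac{q_{\beta^*}}{q_\beta}\Big\rangle\ge\hat\ell(\beta^*)-\hat\ell(\beta).$$
The left sides telescope to at most $\log N!$, and EM never decreases $\hat\ell$. Hence $\hat\ell(\hat\alpha)\ge\hat\ell(\alpha)-\delta$. This also holds when $\mathcal K$ is empty. With (14),
$$\mathbb E[\ell(\alpha)-\ell(\hat\alpha)]\le5\delta\lambda.\tag{15}$$

*Step 4: closeness of the densities.* Put $a=\bar gq_\alpha$ and $b=\bar gq_\beta$. Since $\mathcal D$ is permutation invariant, $\int_{\mathcal D}g_\alpha=\int_{\mathcal D}g_\beta$. Using (13) and $|\log(a/b)|\le\lambda$, we get
$$\int_{\mathcal D}(\sqrt a-\sqrt b)^2\le\int_{\mathcal D}\Big(a\log\frac ab-a+b\Big)\le\ell(\alpha)-\ell(\beta)+3\delta\lambda+6\delta.$$
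Let $H(\beta)^2=\int_{\mathcal D}(\sqrt{g_\alpha}-\sqrt{g_\beta})^2$. The triangle inequality, (13) and (15) give
$$\mathbb E\,H(\hat\alpha)^2\le c\delta\lambda.\tag{16}$$

*Step 5: closeness of the rules.* Under every prior $\beta$, we have $\mathbb E_\beta[z\mid\theta^*]=f_\beta$, and the law of $z$ is the same. For fixed $\beta$, set
$$\Phi=\mathbf 1_{\mathcal D}\big(\|z-[f_\beta]\|^2-\|z-[f_\alpha]\|^2\big).$$
Orthogonality of conditional expectations and (8) imply
$$\mathbb E_\alpha\big[\|[f_\beta]-f_\alpha\|^2\mathbf 1_{\mathcal D}\big]\le\mathbb E_\alpha\Phi+c\tau^{-2},\qquad\mathbb E_\beta\Phi\le c\tau^{-2}.$$
Since $|\Phi|\le4\tau(\|z\|+\tau)$, the Cauchy–Schwarz inequality gives $|\mathbb E_\alpha\Phi-\mathbb E_\beta\Phi|\le c\tau^2H(\beta)$.

Take $\beta=\hat\alpha$ and use (16). The expected regret on $\mathcal D$ is at most $c\tau^2\sqrt{\delta\lambda}+c\tau^{-2}\le\epsilon$. By (12), the regret on $\mathcal D^c$ is at most $\Delta(r)$. ∎

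**Remark 4.3.** Since $\Delta(r)\to0$ as $r\to\infty$, the Bayesian rule can be learned uniformly over all priors for every system of Section 2. This includes systems outside the scope of the convergence result in [1].

For example, take $n=1$, $N=2$, $Q=C_i=1$ and $R_1\ne R_2$. At $A=0$,
$$\Psi_{11}-\Psi_{22}=(K_1-K_2)(1-2K_0),\qquad\mathbb E[e\theta_i]=-K_i(1-K_0),$$
where $K_i=1/(1+R_i)$. The first expression changes sign at $R_0=1$. For every small $A\ne0$, continuity therefore gives an $R_0$ with $\Psi_{11}=\Psi_{22}$ and $\mathbb E[e\theta_1]\ne\mathbb E[e\theta_2]$. The two densities $p_\Gamma$ then coincide, so the EM iteration of [1] never leaves its initial value, although $f_\alpha$ depends on $\alpha$.

## 5 Analysis of Large Networks

### 5.1 Exponentially Many Frames Suffice

**Corollary 5.1.** *In regular networks, $\mathrm{Reg}^*(L)\le2\epsilon$ whenever*
$$L\ge\big(c\log(1/\epsilon)\big)^{nN/2}\epsilon^{-c}.$$

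**Proof.** Since $\Psi\ge c_0^{-1}I$, the event $J>r$ implies $\bar p<\exp(-r)\,(c_0/2\pi\mathrm e)^{d/2}$. The ball $\|\theta\|^2\le\rho d$ has volume at most $(2\pi\mathrm e\rho)^{d/2}$. Both events are permutation invariant, so their probabilities may be computed under $\bar p$. Also $\operatorname{Tr}\Psi\le cd$, and $\mathbb E\exp\{\|\theta\|^2/(4\operatorname{Tr}\Psi)\}\le2$. Thus
$$\Pr(J>r)\le\exp(-r)(c_0\rho)^{d/2}+2\exp(-\rho/c).$$
By (8), $\Delta(r)\le c\Pr(J>r)^{1/2}$. Taking $\rho=c\log(1/\epsilon)$ and $r=\frac d2\log(c_0\rho)+c\log(1/\epsilon)$, with $c$ large, gives $\Delta(r)\le\epsilon$. Apply Theorem 4.2, using $\omega\le d+cu$ and $\nu\le cN$. ∎

This bound allows all $N$ sensors to be different. At fixed accuracy it is smaller than $N!$ by a superexponential factor.

### 5.2 The Limiting Learning Curve

Fix the plant and sensor $0$. Suppose $N-1$ sensors belong to $T\ge2$ fixed types, with proportions $N_a/N\to\pi_a>0$ and pairwise distinct covariances $D_a>0$. The remaining sensor, denoted by $\star$, has a fixed model with $D_\star>0$. It may represent one precise instrument among many cheap ones.

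Let $m=(m_1,\dots,m_T)$ now collect the common parts (1) of the $T$ types. Put $\mu_m(y)=\sum_a\pi_a\varphi_{D_a}(y-m_a)$, and define
$$I(m)=\sum_a\pi_a\int\varphi_{D_a}(y-m_a)\log\frac{\varphi_{D_a}(y-m_a)}{\mu_m(y)}\,dy,$$
$$\Delta_\infty=\operatorname{Tr}\mathrm{Cov}(e\mid m)-\operatorname{Tr}\mathrm{Cov}(e\mid m,\theta_\star).$$

**Theorem 5.2.** *For these networks, if $N^{-1}\log L\to R>0$ and $\Pr(I(m)=R)=0$, then*
$$\mathrm{Reg}^*(L)\longrightarrow\Delta_\infty\Pr\big(I(m)>R\big).$$

**Proof.** The networks are regular, so $\omega=o(N)$ for fixed $\epsilon$ and $r=O(N)$. By Theorem 4.2, it suffices to find the limit of (5).

*The limit of $J/N$.* Let $U=(m,m_\star,e)$. Let $h_U$ and $\bar h_U$ be the conditional densities of the ordered and uniformly shuffled frames. By (11) and $\mathcal V\le(cN)^{n(T+1)}$, the ratios $h_U/\varphi_\Psi$ and $\bar h_U/\bar p$ have polynomially bounded means. Their reciprocals have mean one. Both log-ratios are therefore $O_P(\log N)$.

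Given $U$, let $\mu_N$ be the average of the $N$ packet densities. The exact type counts are a most likely outcome of the corresponding multinomial distribution, so
$$\mu_N^{\otimes N}\ge(N+1)^{-T-1}\bar h_U.$$
Conversely, $\Pr(\mu_N^{\otimes N}>N\bar h_U)\le1/N$. Combining these facts with (4) gives
$$J=\sum_i\log\frac{\varphi_{D_i}(\theta_i-m_i)}{\mu_N(\theta_i)}+O_P(\sqrt N).$$
Given $U$, the summands are independent. Except for $\star$, their absolute values are bounded by a fixed multiple of $1+\|\theta_i\|^2$. The summand for $\star$ is $O_P(\log N)$. Dominated convergence and Chebyshev's inequality show that $J/N\to I(m)$ in probability.

*The limit of $G\theta-\bar f$.* The averages within the types converge to $m$, and the vectors $\eta_i$ of these sensors are independent of $(e,m,\theta_\star)$. Hence $G\theta\to\mathbb E[e\mid m,\theta_\star]$ in $L^2$.

Let $\mathcal Y$ be the unordered frame. Given $U$, compare the shuffled packets of type 1 and $\star$ with $N_1+1$ packets of type 1. Under the latter law, the likelihood ratio is an average of i.i.d. variables of mean one, so it tends to one in $L^1$. Thus the law of $(e,m,\mathcal Y)$ is within total variation $o(1)$ of a law under which $e$ and $\mathcal Y$ are conditionally independent given $m$. Testing $e-\mathbb E[e\mid m]$ against bounded functions and using (8), we obtain
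$$\mathbb E[e\mid m,\mathcal Y]\to\mathbb E[e\mid m]\quad\text{in }L^2.$$

The empirical distribution of $\mathcal Y$ converges weakly in probability to $\mu_m$. Distinct Gaussian densities are linearly independent [20], and the $D_a$ are distinct. Hence the continuous map $m\mapsto\mu_m$ is injective, and its restriction to each compact set has a continuous inverse. It follows that $m$ is consistently estimable from $\mathcal Y$. Conditioning the last display on $\mathcal Y$ gives $\bar f\to\mathbb E[e\mid m]$ in $L^2$.

Therefore $G\theta-\bar f$ converges in $L^2$ to $\mathbb E[e\mid m,\theta_\star]-\mathbb E[e\mid m]$. This Gaussian vector is independent of $m$ and has mean squared norm $\Delta_\infty$. Consequently,
$$\Delta(NR')\to\Delta_\infty\Pr(I(m)>R')$$
at every continuity point $R'$. Let $R'$ approach $R$ from both sides, and then let $\epsilon\to0$. ∎

Gaussians with fixed distinct covariances are separated in total variation, uniformly in their means. Thus $\inf_mI(m)>0$. For all sufficiently small $R>0$, the entire benefit of the prior is lost in the worst case.

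This benefit can be of order one. In the scalar case with $C_i=1$, the $F_a$ are distinct and nonzero. An identity $e=\sum_ab_am_a$ would force $\sum_ab_a=-1$ and $\sum_ab_aF_a^j=0$ for all $j\ge1$, which is impossible. Hence $\Delta_\infty\to\mathrm{Var}(e\mid m)>0$ as $R_\star\to0$.

### 5.3 Estimators with Unlimited Memory

The preceding results concern single-frame rules. The following example shows that using the whole history does not remove the exponential requirement in general.

**Proposition 5.3.** *Let $n=1$ and $C_i=1$. Divide $N-1$ sensors as evenly as possible between two fixed types with $D_1<D_2$. Let the remaining sensor have $R_\star=N^{-a}$, where $a\ge2$ is fixed. There is $\gamma>0$ such that the following holds for all large $N$ and all $1\le k\le e^{\gamma N}$. For every estimator of $x_k$ from the packets of times $1,\dots,k$ and the center's own data up to time $k$, there is a prior $\alpha$ under which its mean-square error is at least $\gamma N^{a-3/2}$ times that of $f_\alpha$.*

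**Proof.** Here the positive constants $b$ may depend on the two types. Use the random-list prior of Theorem 3.1 with $M=\lceil2e^{\gamma N}\rceil$.

Call an entry acceptable if the packets it assigns to type 1 have sample variance below $D_1+(D_2-D_1)/4$. By chi-square concentration, the true entry is acceptable with probability at least $1-e^{-bN}$.

With the same probability, at least 40% of the packets selected by an independent uniform entry belong to each type. Their centered sum of squares is at least the sum of the two within-type sums of squares. Such an entry is therefore acceptable with probability at most $e^{-bN}$, after decreasing $b$.

For $\gamma<b/2$, the argument for (9) makes $\mathbb E|G\theta-f_\alpha|^2$ exponentially small. Labeled fusion has error at most $R_\star$. Thus the error of $f_\alpha$, averaged over lists, is at most $2N^{-a}$.

With probability at least $1/2$, the list index used at time $k$ has not been used before. The current arrangement is then uniform and independent of the past. Reveal all states and local estimates up to time $k-1$. Also reveal all current measurements except those of $\star$ and one sensor of type 1. The remaining information is the unordered pair $\{X,Y\}$ of their packets.

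Conditionally on the revealed variables, $x_k$ and $X$ have variances of order $1/N$, since $K_\star\to1$. Given also $X$, the variable $Y$ has variance of order one, and its regression coefficient on $X$ is bounded. Since $\mathbb E(X-Y)^2$ is bounded, the two conditional means differ by at most a constant with probability at least $1/2$.

On this event, the conditional density $h$ of $(X,Y)$ is at least $b\sqrt N$ on a square of side $N^{-1/2}$ centered on the diagonal. Every estimate of $X$ from the unordered pair then has conditional error at least
$$\frac14\iint(x-y)^2\min\{h(x,y),h(y,x)\}\,dx\,dy\ge bN^{-3/2}.$$
Since $\mathbb E(x_k-X)^2\le N^{-a}=o(N^{-3/2})$, the average error in estimating $x_k$ is also at least $bN^{-3/2}$. Comparing the two averages gives a list with the stated ratio. ∎

## 6 Conclusion

This paper has determined, within an explicit window, how many frames are needed to match Bayesian fusion when the distribution of packet arrangements is unknown. For an invertible system matrix, nondegenerate packet differences, and single-frame rules, the answer is the curve (5). Frames whose identity information lies below $\log L$ can be fused as if the prior were known. On frames above that level, the benefit of the prior is lost in the worst case. A clipped EM algorithm attains the curve without identifying the prior. In regular networks, the curve also determines the memory requirement, and product-form priors admit quasi-polynomial fusion.

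Algorithm 1 still updates $N!$ weights during training. Whether training can also be done in singly exponential time remains open, as does the exact learning curve for filters with memory.
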